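\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eo}{\varepsilon_{\rm out}}
\newcommand{\No}{N_{\rm out}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}{\tilde v}
\DeclareMathOperator{\spans}{span}
\DeclareMathOperator{\dist}{dist}

\title{Gap-independent iteration bounds for inexact Jacobi--Davidson type methods with standard extraction for interior eigenvalue and SVD computations}
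\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JDSVD-V method of Huang and Jia projects the Ritz vectors near the target out of the Jacobi--Davidson correction equation in order to accelerate the inner iterations. We prove that such a projection also controls the outer iterations, even under standard Rayleigh--Ritz extraction at an interior target, where Ritz values are not monotone and may be spurious. Let $B$ be symmetric, let the target be zero, and let $0<h\le\|B\|$. Each iteration corrects one unconverged Ritz pair with Ritz value in $[-h/2,h/2]$, projects out all Ritz vectors with Ritz values in $[-h,h]$, and solves the correction equation to relative residual $h/(5\|B\|)$. In exact arithmetic and from any $k_0$-dimensional subspace, no such pair is left after at most $2m\log_2(180/\varepsilon)+5k_0$ iterations. Here $\varepsilon$ is the relative outer tolerance and $m$ is the number of eigenvalues in $(-30h,30h)$; no gap enters. At least $\ell$ converged pairs are returned if $\|Bv\|\le h\|v\|/2$ on an $\ell$-dimensional subspace of the starting space. A bound of the same form, with $m$ counted in $(-100h,100h)$, holds under thick restart with sufficiently long cycles. From a start of the above kind, a refined restart and a Lanczos inner solver give a method that stores $O(m)$ vectors and uses $O(m\|B\|h^{-1}\log(2/\varepsilon))$ products with $B$. The results apply to singular triplets when the left subspace is the image of the right one. Examples show that the iteration bound and the inner tolerance have the right order, that the standard correction equation can stall at any fixed inner tolerance, and that projecting out the whole subspace can be arbitrarily slow even with exact solves.
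\end{abstract}

\section{Introduction}\label{sec:1}

Consider a large matrix $A\in\R^{M\times N}$ of full column rank and a target $\tau\ge0$. We want the singular triplets of $A$ whose singular values lie near $\tau$. They are obtained from the eigenpairs near zero of either of the symmetric matrices
\begin{equation}\label{eq:B}
B=A^TA-\tau^2I,\qquad B=\begin{bmatrix}-\tau I&A\\A^T&-\tau I\end{bmatrix}.
\end{equation}
The hard case is that of clustered interior values, for which $B$ is indefinite and has several eigenvalues of small modulus.

The Jacobi--Davidson (JD) method \cite{SV} and its SVD version JDSVD \cite{Hoch} alternate between two tasks. The outer iteration extracts an approximation from a searching subspace, and the inner iterations solve a correction equation to low accuracy in order to expand that subspace. Huang and Jia \cite{HJ} recently proposed JDSVD-V, which projects several Ritz vectors near the target out of the correction equation; Huang \cite{Huang} gives the Hermitian counterpart JD-V. These papers bound the convergence of MINRES for the new equation. For the outer iterations they argue that the change amounts to dropping a small term, provided that all the projected Ritz vectors are sufficiently accurate. Their experiments use the standard extraction at interior targets. They find that JDSVD-V works well there, whereas projecting out the whole subspace, as in \cite{GS}, works poorly.

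Existing theory does not bound the number of outer iterations in this setting. The analyses in \cite{Notay,HN} concern JD without subspace acceleration. Lee and Stewart \cite{LS} studied why residual-based expansions tolerate large errors. Jia and Li \cite{JL} and Huang and Jia \cite{HJ19} derived inner accuracy requirements by comparing one inexact step with one exact step, and the authors of \cite{JL} remark that a global analysis which accumulates all the perturbations ``seems impossible.'' The global convergence theorems in \cite{CPS,Aish} and the estimates for subspace acceleration in \cite{Ovt} concern extreme eigenvalues. Cluster robust bounds are known for block gradient methods at an end of the spectrum \cite{ZN} and, with a logarithmic dependence on the gaps, for exact single-vector Krylov methods \cite{MMM}.

At an interior target there is a further obstacle. A Ritz value can be spurious, and its Ritz vector can mix with an accurate one, so that a good subspace yields no good Ritz vector \cite{JS,Shao}. Local convergence theorems therefore assume that the Ritz values stay separated, as in the recent work \cite{GPS}, or they change the extraction. The correction equation may also fail to expand the subspace \cite{GS,WP}.

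In this paper we bound the whole outer iteration, with standard extraction and arbitrary inner errors of a fixed relative size. We assume nothing about gaps, about the separation of Ritz values, or about the accuracy of the projected Ritz vectors. To our knowledge this is the first such bound for an interior target. The results are as follows.

\begin{enumerate}
\item Suppose that all Ritz vectors in a window $[-h,h]$ are projected out and that the inner tolerance is proportional to $h$. Then all Ritz pairs in $[-h/2,h/2]$ converge within $O(m\log(2/\eo)+k_0)$ iterations in total. Here $m$ counts the eigenvalues in a fixed multiple of the window, $\eo$ is the outer tolerance, and $k_0$ is the starting dimension (Theorem~\ref{thm:main}). The theorem also covers the standard correction equation, under a stricter inner test and with a logarithmic dependence on $\|B^{-1}\|$.
\item The bound survives thick restart if the cycles are long enough (Theorem~\ref{thm:restart}). An inner solver always meets the required test in $O(\|B\|/h)$ steps (Theorem~\ref{thm:inner}). Together they bound the total work and storage (Corollary~\ref{cor:total}).
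\item The window cannot be replaced by either extreme choice, a single Ritz vector or the whole subspace, and the iteration bound and inner tolerance are sharp up to constants (section~\ref{sec:5}).
\end{enumerate}

The proof shows that every step either improves the approximation of the invariant subspace near the target or expels a spurious Ritz value. A ratio of determinants measures both effects. Log-determinant potentials are familiar from quasi-Newton methods \cite{BN} and online learning \cite{APS}. The additional ingredient here is the characteristic polynomial of the projected matrix at two imaginary points, which serves as a count of the Ritz values near the target.

Three restrictions apply throughout. Arithmetic is exact. Converged vectors stay in the searching subspace and are not deflated. For the two-sided SVD method, the left subspace is the image under $A$ of the right one, so the independent left and right starting vectors used in \cite{HJ} are not covered. In addition, a guarantee on \emph{how many} pairs are returned needs a starting subspace that is localized near the target (Corollary~\ref{cor:count}).

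Section~\ref{sec:2} describes the method, and section~\ref{sec:3} analyzes its outer iterations. Section~\ref{sec:4} treats restart and total cost. Section~\ref{sec:5} gives the examples, and section~\ref{sec:6} concludes. We write $\|\cdot\|$ for the 2-norm and $\preceq$ for the semidefinite order. The letter $C$ stands for an absolute constant that may change from line to line.

\section{The basic JDSVD-V method}\label{sec:2}

Let $B\in\R^{n\times n}$ be symmetric with eigenvalues $\lambda_1,\dots,\lambda_n$. Fix
\[
\beta\ge\|B\|,\qquad 0<h\le\beta,\qquad 0<\eo<1.
\]
For a searching subspace $\VV$, let $(\theta_i,\tv_i)$ be its Ritz pairs, with orthonormal $\tv_i$ and residuals $r_i=B\tv_i-\theta_i\tv_i\perp\VV$. We write $x_\perp$ for the component of a vector $x$ orthogonal to $\VV$. A Ritz pair has \emph{converged} if $\|r_i\|\le\beta\eo$. It is \emph{active} if $|\theta_i|\le h/2$ and it has not converged.

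The method stops when no pair is active. Otherwise it selects any active pair, which we label $1$, and an index set $J\ni1$ with $|\theta_i|\le h$ for all $i\in J$. With $P_J=\sum_{i\in J}\tv_i\tv_i^T$, it approximately solves
\begin{equation}\label{eq:corr}
(I-P_J)B(I-P_J)t=-r_1,\qquad P_Jt=0,
\end{equation}
and passes to $\VV_+=\VV+\spans\{t\}$. This is one outer iteration, and $\No$ denotes their total number. The choice $J=\{1\}$ gives the standard correction equation. We call $J=\{i:|\theta_i|\le h\}$ the \emph{full window}.

\subsection{The two-sided correction equation}

Either matrix in \eqref{eq:B} can be used in \eqref{eq:corr}. To include the two-sided equation of \cite{HJ} as well, let $B=A^TA-\tau^2I$ and take the left subspace $\UU=A\VV$, as in the Golub--Kahan Davidson method \cite{GSR}. The standard extraction from $(\UU,\VV)$ gives the triplets $(\vartheta_i,\tilde u_i,\tv_i)$ with
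\begin{equation}\label{eq:trip}
\vartheta_i=\sqrt{\theta_i+\tau^2},\qquad A\tv_i=\vartheta_i\tilde u_i,\qquad A^T\tilde u_i-\vartheta_i\tv_i=r_i/\vartheta_i.
\end{equation}
Put $Q_J=\sum_{i\in J}\tilde u_i\tilde u_i^T$. The JDSVD-V equation, with inner residual $(f_1,f_2)$, reads
\begin{equation}\label{eq:two}
(I-Q_J)(At-\tau s)=f_1,\qquad (I-P_J)(A^Ts-\tau t)+r_1/\vartheta_1=f_2,
\end{equation}
where $Q_Js=0$ and $P_Jt=0$. We expand $\VV$ by $t$ and $\UU$ by $At$. If $\tau>0$ and $f_1=0$, this is the same as expanding $\UU$ by $s$.

The first equation gives $\tau s=(I-Q_J)At-f_1$. Substituting it in the second and writing $f=\tau f_2+(I-P_J)A^Tf_1$, we obtain
\begin{equation}\label{eq:elim}
f=\frac{\tau}{\vartheta_1}r_1+(I-P_J)\bigl(A^T(I-Q_J)A-\tau^2I\bigr)t .
\end{equation}
By \eqref{eq:trip}, $(I-P_J)A^TQ_JAt=\sum_{i\in J}r_i(r_i^Tt)/\vartheta_i^2$. Thus the residuals of both \eqref{eq:corr} and \eqref{eq:two} have the form
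\begin{equation}\label{eq:f}
f=\alpha r_1+(I-P_J)Bt-\chi\sum_{i\in J}r_i\frac{r_i^Tt}{\vartheta_i^2}.
\end{equation}
For \eqref{eq:corr} we have $\chi=0$ and the last term is absent. For \eqref{eq:two} we have $\chi=1$, and in that case we always assume the interior condition $h\le\tau^2/5$.

\subsection{Inner accuracy}

\begin{definition}
A vector $t\neq0$ with $P_Jt=0$ is \emph{admissible} if, for some $\alpha\in\R$, the vector \eqref{eq:f} satisfies one of the following rules.
\begin{itemize}
\item[(a)] $J$ is the full window, and $\|f\|\le\frac h4\|t\|$.
\item[(b)] $B$ is nonsingular, $J$ contains every $i$ with $|\theta_i|<|\theta_1|$, and $\|f\|\le\frac h4\|t_\perp\|$.
\end{itemize}
\end{definition}

Rule (a) is our main concern. Rule (b) has a stricter inner test but allows a smaller $J$. When pair $1$ is the closest to the target, it includes $J=\{1\}$ and any selection within the window by residual norms, such as that of \cite{HJ}. We allow $\alpha=0$ because \eqref{eq:corr} can be inconsistent. Nothing is assumed about how $t$ is computed, so any solver and any preconditioner may be used. The usual relative residual test is sufficient for rule (a).

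\begin{proposition}\label{prop:rel}
Let $J$ be the full window. Then $t$ satisfies rule {\rm(a)} in each of the following cases.
\begin{itemize}
\item[\rm(i)] Equation \eqref{eq:corr} is solved to a relative residual of at most $h/(5\beta)$.
\item[\rm(ii)] We have $\beta=\|A\|^2$, $0<\tau\le\|A\|$ and $h\le\tau^2/5$, and \eqref{eq:two} is solved to a relative residual of at most $h\tau/(8\|A\|^3)$.
\end{itemize}
\end{proposition}

\begin{proof}
In both cases $f=r+Kt$, where $r$ is a nonzero multiple of $r_1$, $\|K\|\le\beta$, and $\|f\|\le\frac h{5\beta}\|r\|$. In case (ii) this follows from \eqref{eq:elim} and $\|f\|\le\sqrt2\|A\|(\|f_1\|^2+\|f_2\|^2)^{1/2}$. Since $h\le\beta$, we get $\beta\|t\|\ge\frac45\|r\|$. Hence $t\ne0$ and $\|f\|\le h\|t\|/4$.
\end{proof}

\section{Convergence of the outer iterations}\label{sec:3}

Set $\delta=h\eo/6$ if only rule (a) is used, and $\delta=\min\{h,\|B^{-1}\|^{-1}\}\eo/6$ otherwise. For $g>h$ define
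\begin{equation}\label{eq:L}
p(\lambda)=\max\{\delta,|\lambda|-h/2\},\qquad m(g)=\#\{i:|\lambda_i|<g\},\qquad L(g)=\sum_{|\lambda_i|<g}\log\frac g{p(\lambda_i)} .
\end{equation}
Then $0\le L(g)\le m(g)\log(g/\delta)$. We also use the inner product $\langle x,y\rangle_*=x^T(B^2+g^2I)y$, with its norm $\|\cdot\|_*$ and distance $\dist_*$.

\subsection{What one correction contributes}

For a vector $x$ put
\[
\nu(x)^2=\|x_\perp\|^2+\sum_i\frac{(r_i^Tx)^2}{\theta_i^2+h^2}.
\]
This quantity depends only on $x_\perp$. It exceeds $\|x_\perp\|^2$ substantially when $x$ couples to Ritz pairs near the target that have large residuals.

\begin{lemma}\label{lem:step}
Let $t$ be admissible and $\nu=\nu(t)$. Then $t\notin\VV$, and there is $y\in t+\VV$ such that
\begin{equation}\label{eq:key}
\|(B-\theta_1I)y\|\le2h\nu,\qquad \delta\|y\|\le h\nu,\qquad \|p(B)y\|^2\le5h^2\nu^2 .
\end{equation}
\end{lemma}

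\begin{proof}
Write $b_i=r_i^Tt$, $t_i=\tv_i^Tt$, and split $\nu^2=\nu_J^2+\nu_0^2$ with $\nu_J^2=\sum_{i\in J}b_i^2/(\theta_i^2+h^2)$. Then $\sum_{i\in J}b_i^2\le2h^2\nu_J^2$. Define
\[
w=\chi\sum_{i\in J}\tv_i\,b_i/\vartheta_i^2,\qquad y=\alpha\tv_1+t-w .
\]
If $\chi=1$, then $\vartheta_i^2\ge\frac45\tau^2\ge4h$ for $i\in J$. So in all cases $\|w\|\le\nu/2$. By \eqref{eq:f},
\begin{equation}\label{eq:split}
(I-P_J)(B-\theta_1I)y=f-\theta_1t,\qquad \tv_i^T(B-\theta_1I)y=\kappa_ib_i\quad(i\in J).
\end{equation}
Here $\kappa_i=1$ if $\chi=0$, and $\kappa_i=1-(\theta_i-\theta_1)/\vartheta_i^2=\vartheta_1^2/\vartheta_i^2\le11/8<\sqrt2$ if $\chi=1$. Hence $\|P_J(B-\theta_1I)y\|\le2h\nu_J$.

Next we show that
\begin{equation}\label{eq:ft}
\|f\|\le\tfrac12h\nu_0,\qquad |\theta_1|\,\|t\|\le\tfrac32h\nu_0 .
\end{equation}
For $i\notin J$, relation \eqref{eq:f} gives $\theta_it_i=\tv_i^Tf-b_i$. Under rule (a) these $\theta_i$ satisfy $|\theta_i|>h$, so $\theta_i^{-2}\le2/(\theta_i^2+h^2)$ and
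\[
\|t\|\le\|f\|/h+\sqrt2\,\nu_0\le\|t\|/4+\sqrt2\,\nu_0 .
\]
Thus $\|t\|\le2\nu_0$, and \eqref{eq:ft} follows. Under rule (b) we have $\|f\|\le h\nu_0/4$, and we may assume $\theta_1\ne0$. For $i\notin J$ we have $|\theta_i|\ge|\theta_1|$, so
\[
\frac{\theta_1^2}{\theta_i^2}\le\frac{\theta_1^2+h^2}{\theta_i^2+h^2}\le\frac{5h^2/4}{\theta_i^2+h^2}.
\]
Therefore $|\theta_1|\|t\|\le\|f\|+\frac{\sqrt5}2h\nu_0\le\frac32h\nu_0$. This proves \eqref{eq:ft}. Now $\|f-\theta_1t\|\le2h\nu_0$, and \eqref{eq:split} gives the first inequality in \eqref{eq:key}.

Pair $1$ is active, so \eqref{eq:f} yields
\[
|\alpha|\beta\eo\le|\alpha|\|r_1\|\le\|f\|+\beta\|t\|+\beta\|w\|\le\beta\bigl(\tfrac54\|t\|+\tfrac12\nu\bigr).
\]
It follows that $\eo\|y\|\le\frac94\|t\|+\nu$. Under rule (a) this is at most $6\nu$. Under rule (b), \eqref{eq:ft} gives $\eo|\theta_1|\|y\|\le4h\nu$, and hence $\eo\|By\|\le6h\nu$. In both cases $\delta\|y\|\le h\nu$.

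The third inequality follows from $p(\lambda)^2\le\delta^2+(\lambda-\theta_1)^2$. Finally, $(I-P_J)y=t\ne0$, so the second inequality forces $\nu>0$, that is, $t\notin\VV$.
\end{proof}

\subsection{Counting the Ritz values near the target}

Let $H$ be the projected matrix of $B$ on $\VV$, and define
\begin{equation}\label{eq:Gamma}
\Gamma(\VV)=\log\frac{|\det(H-\ii gI)|}{|\det(H-\ii hI)|}=\frac12\sum_i\log\frac{\theta_i^2+g^2}{\theta_i^2+h^2}.
\end{equation}
Each term lies in $(0,\log(g/h)]$ and is largest when $\theta_i=0$. So $\Gamma$ is a smoothed count of the Ritz values near the target, whether genuine or spurious.

\begin{lemma}\label{lem:gamma}
For every $y\notin\VV$ and $\VV_+=\VV+\spans\{y\}$,
\[
\Gamma(\VV_+)-\Gamma(\VV)\le\min\left\{\log\frac gh,\ \log\frac{\dist_*(y,\VV)^2}{gh\,\nu(y)^2}\right\}.
\]
\end{lemma}

\begin{proof}
The summand in \eqref{eq:Gamma} decreases in $|\theta_i|$. Hence $\Gamma$ is an integral, over $(0,\log(g/h))$, of the numbers of Ritz values in certain intervals. By interlacing, each of these numbers grows by at most one. This gives the first bound.

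For the second, let $b_i=r_i^Ty=\tv_i^TBy_\perp$. For nonreal $z$ put
\[
q(z)=y_\perp-\sum_i\frac{b_i}{\theta_i-z}\tv_i,\qquad
\varphi(z)=y_\perp^T(B-zI)y_\perp-\sum_i\frac{b_i^2}{\theta_i-z}.
\]
The Schur complement formula gives $\det(H_+-zI)=\det(H-zI)\,\varphi(z)/\|y_\perp\|^2$. Therefore
\[
\Gamma(\VV_+)-\Gamma(\VV)=\log\frac{|\varphi(\ii g)|}{|\varphi(\ii h)|}.
\]
For $s>0$, taking imaginary parts shows that $|\varphi(\ii s)|\ge s\|q(\ii s)\|^2$. In particular $|\varphi(\ii h)|\ge h\nu(y)^2$.

Moreover, $\tv_i^T(B-zI)q(z)=0$ for all $i$. Thus $\varphi(z)=\hat y^T(B-zI)q(z)$ for every $\hat y\in y+\VV$. Choose $\hat y$ with $\|\hat y\|_*=\dist_*(y,\VV)$. Since $\|(B-\ii gI)\hat y\|=\|\hat y\|_*$, we get
\[
|\varphi(\ii g)|\le\|\hat y\|_*\|q(\ii g)\|\le\|\hat y\|_*\sqrt{|\varphi(\ii g)|/g}.
\]
Hence $|\varphi(\ii g)|\le\dist_*(y,\VV)^2/g$.
\end{proof}

\subsection{The iteration bound}

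\begin{theorem}\label{thm:main}
Run the method without restart from any subspace $\VV_0$ of dimension $k_0$, with any choices of active pairs and admissible corrections. Then, for every $g>15h$,
\begin{equation}\label{eq:main}
\No\le\frac{2L(g)+k_0\log(g/h)}{\log\bigl(g/(15h)\bigr)} .
\end{equation}
In particular, under rule {\rm(a)},
\begin{equation}\label{eq:main2}
\No\le2\,m(30h)\log_2\frac{180}{\eo}+5k_0 .
\end{equation}
Arbitrary further vectors may be appended to the subspace during the run, provided that their number is added to $k_0$.
\end{theorem}

\begin{proof}
Let $G(\lambda)=\min\{\lambda^2+g^2,\,3p(\lambda)^2\}$. For a basis matrix $V$ of $\VV$ put
\[
\Psi(\VV)=\log\frac{\det\bigl(V^TG(B)V\bigr)}{\det\bigl(V^T(B^2+g^2I)V\bigr)}\le0 .
\]
This does not depend on the basis. When a vector $y\notin\VV$ is appended, each Gram determinant is multiplied by the corresponding squared distance from $y$ to $\VV$. So
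\begin{equation}\label{eq:Psi}
\Psi(\VV_+)-\Psi(\VV)=\log\frac{\min_{v\in\VV}(y-v)^TG(B)(y-v)}{\dist_*(y,\VV)^2}\le0 .
\end{equation}
For $|\lambda|\ge g$ we have $3p(\lambda)^2\ge2\lambda^2$, and so $G(\lambda)=\lambda^2+g^2$. For $|\lambda|<g$ we have $G(\lambda)/(\lambda^2+g^2)\ge p(\lambda)^2/g^2$. By the monotonicity in \eqref{eq:Psi}, every subspace therefore satisfies
\[
\Psi(\VV)\ge\Psi(\R^n)\ge-2L(g).
\]

Consider an outer iteration, with $y$ and $\nu$ from Lemma~\ref{lem:step}. Taking $v=0$ bounds the numerator in \eqref{eq:Psi} by $3\|p(B)y\|^2\le15h^2\nu^2$. Add the second bound of Lemma~\ref{lem:gamma}. The distance and $\nu$ both cancel:
\[
(\Psi+\Gamma)(\VV_+)-(\Psi+\Gamma)(\VV)
\le\log\frac{15h^2\nu^2}{\dist_*(y,\VV)^2}+\log\frac{\dist_*(y,\VV)^2}{gh\nu^2}=\log\frac{15h}g .
\]
Initially $\Psi+\Gamma\le k_0\log(g/h)$, and at all times $\Psi+\Gamma\ge-2L(g)$. This proves \eqref{eq:main}. Taking $g=30h$ gives \eqref{eq:main2}. An arbitrary appended vector raises $\Psi+\Gamma$ by at most $\log(g/h)$, by \eqref{eq:Psi} and Lemma~\ref{lem:gamma}.
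\end{proof}

When the method stops, every Ritz pair in $[-h/2,h/2]$ has converged, so no spurious one remains there. The number of these pairs depends on the start.

\begin{corollary}\label{cor:count}
Suppose that $\|Bv\|\le\frac h2\|v\|$ on an $\ell$-dimensional subspace of $\VV_0$. Then the method of Theorem~\ref{thm:main} stops with at least $\ell$ converged Ritz pairs in $[-h/2,h/2]$, whose vectors are orthonormal.
\end{corollary}

\begin{proof}
Every searching subspace contains $\VV_0$, and on it $\|Hv\|\le\|Bv\|$. By the min-max principle, $H^2$ has at least $\ell$ eigenvalues that do not exceed $h^2/4$.
\end{proof}

\begin{remark}
Suppose that $m$ eigenvalues lie in $[-h/2,h/2]$ and that all others have modulus at least $g\gg h$. This is the clustered situation of \cite{HJ}. Under rule (a), the leading term of \eqref{eq:main} is then $2m\log(1/\eo)/\log(g/(15h))$, however the cluster is arranged. No separation is needed in general: by \eqref{eq:L}, an eigenvalue at distance $d\geq\delta$ from $[-h/2,h/2]$ contributes at most $\log(g/d)$ to $L(g)$, independently of $\eo$.
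\end{remark}

\begin{remark}
Under rule (b), the standard equation and the equations of \cite{HJ,Huang} obey the same bound \eqref{eq:main}. In this worst-case sense the new equations preserve the outer convergence, as those papers assert. The proof does not require the residuals $r_i$, $i\in J$, to be small. It uses only the location of the Ritz values $\theta_i$.
\end{remark}

\section{A thick-restart algorithm and its total cost}\label{sec:4}

In this section $g=100h$, $m=m(g)$ and $L=L(g)$. We make no attempt to optimize the absolute constants.

\subsection{Thick restart}

We consider two ways of replacing $\VV$ by a subspace $\VV'\subset\VV$.
\begin{itemize}
\item[(R1)] $\VV'$ is spanned by a set of Ritz vectors that includes all those with $|\theta_i|\le h$.
\item[(R2)] $\VV'$ is spanned by those right singular vectors of the map $B|_{\VV}:\VV\to\R^n$ whose singular values are at most $h$.
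\end{itemize}
The first is the thick restart of \cite{SSW,HJ}, with the whole window retained. The second keeps refined vectors for the target, in the sense of \cite{Jia}. It retains at most $m$ vectors, by the min-max principle for $B^2$. In both cases the extraction between restarts is the standard one.

\begin{theorem}\label{thm:restart}
There are absolute constants $C_1$ and $C_2$ with the following property. Run the method with admissible corrections from any subspace of dimension $k_0$. Suppose that each restart cycle has at least $C_1m\log(2\beta/h)$ outer iterations if {\rm(R1)} is used, or at least $C_1m$ if {\rm(R2)} is used. Then
\[
\No\le C_2(L+m+k_0).
\]
\end{theorem}

The function $\Psi$ is not suited to restarts. A subspace may approximate one vector $x$ of the invariant subspace very well without approximating $Bx$, and a restart can then destroy the accuracy of $x$. We therefore measure the whole orbit of $x$.

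\begin{proof}
Let $BX=X\Lambda$, where the orthonormal columns of $X\in\R^{n\times m}$ are the eigenvectors with $|\lambda_i|<g$. Let $D=p(\Lambda)$. Let $\hat\Lambda$ be obtained by moving each diagonal entry of $\Lambda$ to the nearest point of $[-h/2,h/2]$. Then $|\Lambda-\hat\Lambda|\preceq D$. For a scalar sequence $a=(a_j)_{j\ge0}$ put
\[
[a]^2=\sum_{j\ge0}(3h/4)^{-2j}a_j^2 .
\]
The shifted sequence satisfies $[(a_{j+1})_j]\le\frac34h[a]$. For $c\in\R^m$ put
\[
x_j=X\hat\Lambda^jc,\qquad e_j=\dist_*(x_j,\VV),\qquad c^TF_{\VV}c=\|Dc\|^2+[e]^2 .
\]
This defines a symmetric matrix $F_\VV$ that decreases as $\VV$ grows. Since $e_j\le\sqrt2g(h/2)^j\|c\|$, we have $D^2\preceq F_\VV\preceq5g^2I$. Hence
\begin{equation}\label{eq:Frange}
0\le\log\frac{\det F_\VV}{\det D^2}\le2L+m\log5 .
\end{equation}

\emph{Step 1: an outer iteration.} Take $y$ and $\nu$ from Lemma~\ref{lem:step}, and let $\Delta=\dist_*(y,\VV)$. If $\Delta^2\le50h^2\nu^2$, then Lemma~\ref{lem:gamma} shows that $\Gamma$ drops by at least $\log2$.

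Otherwise $h\nu<\Delta/7$. Take $c=X^Ty$. For $|\lambda|\ge g$ we have $\lambda^2+g^2\le3(\lambda-\theta_1)^2$. So \eqref{eq:key} gives
\[
\|y-Xc\|_*\le\sqrt{12}\,h\nu\le\Delta/2 .
\]
Let $z\in\VV_+$ be $*$-orthogonal to $\VV$ with $\|z\|_*=1$. Then $|\langle z,y\rangle_*|=\Delta$, and so $|\langle z,Xc\rangle_*|\ge\Delta/2$. The term $j=0$ alone now gives
\begin{equation}\label{eq:drop}
c^T(F_\VV-F_{\VV_+})c\ge\Delta^2/4 .
\end{equation}
On the other hand, \eqref{eq:key} gives $\|Dc\|\le\Delta$ and $\|(\hat\Lambda-\theta_1I)c\|\le\|(\Lambda-\theta_1I)c\|\le2\Delta/7$. Also $e_0\le3\Delta/2$. Writing $x_j=\theta_1^jXc+X(\hat\Lambda^j-\theta_1^jI)c$, we find
\[
e_j\le(h/2)^je_0+\sqrt2\,g\,j(h/2)^{j-1}\tfrac27\Delta\le(h/2)^j\bigl(\tfrac32+81j\bigr)\Delta .
\]
Thus $c^TF_\VV c\le C\Delta^2$. All eigenvalues of $F_\VV^{-1}F_{\VV_+}$ lie in $(0,1]$, and by \eqref{eq:drop} one of them is at most $1-c_1$ for an absolute constant $c_1>0$. So $\log\det F_\VV$ drops by at least $c_1$, while $\Gamma$ rises by at most $\log100$.

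Put $c_2=c_1/(2\log100)$, $c_3=c_2\log2$, and
\[
\Omega(\VV)=\log\frac{\det F_\VV}{\det D^2}+c_2\Gamma(\VV)\ge0 .
\]
In both cases the outer iteration lowers $\Omega$ by at least $c_3$.

\emph{Step 2: a restart.} Let the orthonormal columns of $Z$ be the discarded Ritz vectors or singular vectors. Fix $c\in\R^m$ and write $x_j=v_j+w_j$, where $v_j$ is the $*$-orthogonal projection of $x_j$ onto $\VV$. Then $\|Bw_j\|\le e_j$ and $\|w_j\|\le e_j/g$. Put
\[
a_j=\|Z^Tx_j\|,\qquad s_j=(h/2)^j\|Dc\|,\qquad \phi=(c^TF_\VV c)^{1/2}.
\]
We have $[a]<\infty$, $[e]\le\phi$ and $[s]\le2\phi$. Moreover,
\begin{equation}\label{eq:orbit}
\|Bx_j-x_{j+1}\|\le s_j,\qquad\|B^2x_j-x_{j+2}\|\le2gs_j .
\end{equation}
Since $v_j-ZZ^Tv_j\in\VV'$,
\begin{equation}\label{eq:newdist}
\dist_*(x_j,\VV')\le e_j+\|ZZ^Tv_j\|_* .
\end{equation}

For (R1), $Z^TBv_j=\Theta Z^Tv_j$, where $\Theta$ is diagonal with entries of modulus greater than $h$. By \eqref{eq:orbit}, $h\|Z^Tv_j\|\le a_{j+1}+s_j+e_j$, and so
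\[
ha_j\le a_{j+1}+s_j+2e_j .
\]
Taking the norm $[\cdot]$ gives $h[a]/4\le4\phi$. Also $\|ZZ^Tv_j\|_*\le(\beta+g)(a_j+e_j/g)$. Hence \eqref{eq:newdist} yields $F_{\VV'}\preceq C(\beta/h)^2F_\VV$. Discarding Ritz values does not increase $\Gamma$. So $\Omega$ rises by at most $Cm\log(2\beta/h)$.

For (R2), $Z^TB^2v_j=S^2Z^Tv_j$, where $S$ is diagonal with entries greater than $h$. By $*$-orthogonality, $Z^TB^2w_j=-g^2Z^Tw_j$. So \eqref{eq:orbit} gives
\[
\|S^2Z^Tv_j\|\le\pi_j:=a_{j+2}+2gs_j+ge_j,\qquad h^2a_j\le\pi_j+ge_j .
\]
Taking the norm $[\cdot]$ gives $\frac7{16}h^2[a]\le6g\phi$, and hence $[\pi]\le Ch\phi$. Furthermore,
\[
\|ZZ^Tv_j\|_*^2=\|SZ^Tv_j\|^2+g^2\|Z^Tv_j\|^2\le(101\pi_j/h)^2 .
\]
Hence \eqref{eq:newdist} yields $F_{\VV'}\preceq CF_\VV$. Since $\dim\VV'\le m$, we have $\Gamma(\VV')\le m\log100$. So $\Omega$ rises by at most $Cm$.

\emph{Step 3.} For $C_1$ large enough, a restart gives back at most half of the decrease that Step 1 guarantees for the preceding cycle. Therefore, by \eqref{eq:Frange},
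\[
c_3\No/2\le\Omega(\VV_0)\le2L+m\log5+c_2k_0\log100 .\qedhere
\]
\end{proof}

\subsection{The inner iterations}

Let $\widetilde B$ be the restriction of $(I-P_J)B$ to the range of $I-P_J$. The MINRES bounds in \cite{HJ,Huang} require $\widetilde B$ to have no small eigenvalues, and they ensure this by assuming accurate Ritz vectors. Rule (a) can be met without such an assumption, because $\alpha$ is free.

Apply $j$ Lanczos steps to $\widetilde B$ and $r_1$, so that $\widetilde BW_j=W_{j+1}T_{j+1,j}$. Let $\widehat T_j$ be $T_{j+1,j}$ with its first row deleted. Then
\[
\min_\alpha\|\alpha r_1+\widetilde BW_js\|=\|\widehat T_js\|.
\]
We take $t=W_js$, where $s$ is a right singular vector for $\sigma_{\min}(\widehat T_j)$, and stop when $\sigma_{\min}(\widehat T_j)\le h/4$. A breakdown gives $\sigma_{\min}(\widehat T_j)=0$. Running the recurrence twice produces $t$ with $O(1)$ vectors of length $n$. This solver minimizes a backward error, in the spirit of \cite{Kas}.

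\begin{theorem}\label{thm:inner}
Let the spectrum of $B$ lie in $[-a_-,a_+]$, where $a_\pm\ge0$, and put $a=a_-+a_+>0$. For any $\VV$ and $J$, the solver finds $t\ne0$ and $\alpha$ with $\|\alpha r_1+\widetilde Bt\|\le h\|t\|/4$ within
\[
C\left(1+\frac{\sqrt{a_-a_+}}h+\sqrt{\frac ah}\right)
\]
steps.
\end{theorem}

\begin{proof}
The spectrum of $\widetilde B$ also lies in $[-a_-,a_+]$. Let $x(\lambda)=1-2(\lambda+a_-)/a$ and $x_0=x(0)$. Write $|x_0|=\cos\psi$ with $0\le\psi\le\pi/2$, so that $\sin\psi=2\sqrt{a_-a_+}/a$. The Chebyshev polynomials satisfy $|T_d'(x_0)|=d|\sin d\psi|/\sin\psi$, with the value $d^2$ at $\psi=0$.

Fix an integer $k\ge1$. If $k\psi\le\pi/2$, take $d=k$; then $|T_d'(x_0)|\ge2k^2/\pi$. Otherwise the points $d\psi$, $k\le d\le2k$, span more than $\pi/2$ in steps of at most $\pi/2$. One of them has $|\sin d\psi|\ge2^{-1/2}$, and for it $|T_d'(x_0)|\ge k/(\sqrt2\sin\psi)$. In either case the polynomial
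\[
R(\lambda)=\frac a{2\lambda}\,\frac{T_d(x_0)-T_d(x(\lambda))}{T_d'(x_0)}
\]
has degree less than $2k$ and satisfies $R(0)=1$. On $[-a_-,a_+]$,
\[
|\lambda R(\lambda)|\le\eta:=\max\left\{\frac{\pi a}{2k^2},\ \frac{2\sqrt{2a_-a_+}}k\right\}.
\]
Let $k$ be the least integer for which $\eta\le h/8$.

Define the polynomials $p_1=(R-1)/\lambda$ and $p_2=R^2/\eta$. They have no common zero. On $[-a_-,a_+]$ we have $1+\lambda p_1=R$, $|\lambda p_2|\le|R|$, and
\[
p_1^2+p_2^2\ge\frac{R^2}{\eta^2}\bigl((1-R)^2+R^2\bigr)\ge\frac{R^2}{2\eta^2}.
\]
Put $t'=p_1(\widetilde B)r_1$ and $t''=p_2(\widetilde B)r_1$, which are not both zero. Then
\[
\|r_1+\widetilde Bt'\|^2+\|\widetilde Bt''\|^2\le2\|R(\widetilde B)r_1\|^2\le4\eta^2\bigl(\|t'\|^2+\|t''\|^2\bigr).
\]
So one of $(\alpha,t)=(1,t')$ and $(0,t'')$ has $t\ne0$ and $\|\alpha r_1+\widetilde Bt\|\le2\eta\|t\|\le h\|t\|/4$. Both vectors lie in the Krylov subspace of order $4k$, over which the solver is optimal.
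\end{proof}

\subsection{Total cost}

\begin{corollary}\label{cor:total}
Let $\dim\VV_0=\ell\ge1$, and suppose that $\|Bv\|\le\frac h2\|v\|$ on $\VV_0$. Use the full window, the inner solver above, and restart {\rm(R2)} after every $\lceil C_1m\rceil$ outer iterations. Then the method returns at least $\ell$ converged Ritz pairs in $[-h/2,h/2]$. It stores $O(m)$ vectors of length $n$ and uses
\[
O\Bigl(m\,\frac\beta h\log\frac2\eo\Bigr)
\]
products with $B$.

In particular, let $B=A^TA-\tau^2I$, $\beta=\|A\|^2$, $\tau\le\|A\|$, and $h=2\omega(2\tau+\omega)\le\beta$ with $\omega>0$. Then the method returns at least $\ell$ triplets \eqref{eq:trip}, with residual norms at most $\|A\|^2\eo/\vartheta_i$, using
\[
O\Bigl(m\,\frac{\|A\|}\omega\log\frac2\eo\Bigr)
\]
products with $A$ and $A^T$.
\end{corollary}

\begin{proof}
The number of singular values of $B|_\VV$ in $[0,h/2]$ is not reduced by an expansion or by (R2). So the proof of Corollary~\ref{cor:count} applies. We have $\ell\le m$ and $L\le m\log(600/\eo)$, so Theorem~\ref{thm:restart} gives $\No=O(m\log(2/\eo))$. If a basis of $\VV$ and its image under $B$ are stored, extraction and restart need no further products. Now apply Theorem~\ref{thm:inner} with $a_\pm=\beta$. In the SVD case apply it with $a_-=\tau^2$ and $a_+=\|A\|^2-\tau^2$, and use $h\ge\max\{4\omega\tau,2\omega^2\}$.
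\end{proof}

The choice of $h$ in the SVD case makes $[-h/2,h/2]$ contain $\sigma^2-\tau^2$ whenever $|\sigma-\tau|\le\omega$. The bound is thus the same for interior and for smallest singular values. If only an upper estimate of $m$ is known, it can be used to set the cycle length, and it then replaces $m$ in the storage bound. For (R1) we have not proved a bound of order $m$ on the number of retained vectors.

\begin{remark}
A suitable start can be produced by a filter that does not depend on $\eo$. Let $X_\ell$ consist of $\ell$ orthonormal eigenvectors with eigenvalues in $[-h/4,h/4]$. Let $Y\in\R^{n\times\ell}$ be such that $X_\ell^TY$ is nonsingular, and put $\xi=h\sigma_{\min}(X_\ell^TY)/(3\beta\|Y\|)$. A Chebyshev polynomial in $\lambda^2$ gives a polynomial $q$ of degree $O((\beta/h)\log(2/\xi))$ with $|q|\ge1$ on $[-h/4,h/4]$ and $|q|\le\xi$ for $h/3\le|\lambda|\le\beta$. Every $v=q(B)Yc$ then satisfies
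\[
\|Bv\|^2\le(h/3)^2\|v\|^2+\beta^2\xi^2\|Y\|^2\|c\|^2\le\tfrac29h^2\|v\|^2 .
\]
\end{remark}

\section{Sharpness and the choice of the projector}\label{sec:5}

All examples use $\chi=0$ and no restart. Each can be read as an SVD problem by taking $A=(B+\tau^2I)^{1/2}$ with $\tau^2>\|B\|$. The inner errors in the first two examples are chosen adversarially, as the theorems allow; we do not claim that MINRES produces them.

\subsection{The iteration bound}

\begin{proposition}\label{prop:lower}
Let $g>15h$, $m\ge1$ and $\eo<h/(4g)$. There are a matrix $B$ with $m(g)=m$ and $\beta=g$, an $m$-dimensional $\VV_0$ on which $\|Bv\|=h\|v\|/2$, and a run under rule {\rm(a)} with
\[
\No\ge m\,\frac{\log\bigl(h/(4g\eo)\bigr)}{\log(5g/h)} .
\]
\end{proposition}

\begin{proof}
Take a direct sum of $m$ large blocks $g(I-xx^T)$ with $\|x\|=1$, and treat the blocks separately. In one block, the normalized projection of $x$ onto $\VV$ is a Ritz vector $\tv=x\cos a+w\sin a$, where $w\perp x$ and $\|w\|=1$. Its Ritz value is $g\sin^2a$, and the other Ritz values equal $g$. Its residual is $r=zg\sin a\cos a$ with $z=-x\sin a+w\cos a$.

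Start from one such vector with $\sin a=h/(2g)$. Let $e$ be a unit vector in the block orthogonal to $x$ and $\VV$. Put $\eta=h/(4g)$ and $t=-(z+\eta e)\tan a$. With $\alpha=1$ we get $f=-g\eta e\tan a$, so rule (a) holds. The step multiplies $\sin a$, which is the distance from $x$ to $\VV$, by $\eta/\sqrt{1+\eta^2}\ge h/(5g)$. Convergence requires $\sin a\le2\eo$.
\end{proof}

Thus, as $\eo\to0$ and then $g/h\to\infty$, the bound \eqref{eq:main} is optimal within a factor of two.

\subsection{The standard equation and the inner tolerance}

\begin{proposition}\label{prop:stall}
For $0<\eta\le1/20$ and $n\ge4$, let
\[
B=\begin{bmatrix}0&0&1\\0&\eta&3\\1&3&0\end{bmatrix}\oplus I_{n-3},\qquad\VV_0=\spans\{e_1,e_2\},\qquad\beta=4 .
\]
Then $m(1)=1$, and $\VV_0$ contains a unit vector $v$ with $\|Bv\|\le\eta/3$. With $J=\{1\}$ there is a run of $n-3$ iterations in which every correction satisfies
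\[
\|f\|\le\tfrac12\eta\|r_1\|,\qquad\|f\|\le\sqrt2\,\eta\|t\|,
\]
and the Ritz pair closest to the target remains $(0,e_1)$, with $\|r_1\|=1$.
\end{proposition}

\begin{proof}
The eigenvalues of the first block are within $\eta$ of $0$ and $\pm\sqrt{10}$. The vector $v=(3e_1-e_2)/\sqrt{10}$ has $\|Bv\|=\eta/\sqrt{10}$. The initial Ritz pairs are $(0,e_1)$ and $(\eta,e_2)$, and $r_1=e_3$. At step $k$ take $\alpha=1$ and $t=(-e_2+\eta e_{3+k})/3$. Then $f=\eta(-e_2+e_{3+k})/3$. The step only appends the eigenvector $e_{3+k}$, so the two Ritz pairs do not change.
\end{proof}

Let $\eo<1/4$, so that $(0,e_1)$ is active. The example has two consequences.

First take $h=1/20$ and let $\eta$ be arbitrarily small. The standard correction equation then stalls for arbitrarily many iterations at any fixed positive relative inner tolerance. The full window also contains $e_2$, and with it Theorem~\ref{thm:main} gives a bound independent of $n$ and $\eta$. Note that $\|r_2\|=3$. A test that admits only accurate Ritz vectors to the projector would exclude exactly the vector that is needed.

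Next take $h=2\eta/3$, so that $J=\{1\}$ is the full window. The run shows that $h/4$ in rule (a) cannot be replaced by $3h$. It also shows that $h/(5\beta)$ in Proposition~\ref{prop:rel}(i) cannot be replaced by $3h/\beta$.

\subsection{Projecting out the whole subspace}

The method called JDSVD-V($+\infty$) in \cite{HJ} uses the equation of \cite{GS}, in which $J$ contains all indices. The next result shows that its convergence factor can be arbitrarily close to one under the most favorable conditions.

\begin{proposition}\label{prop:whole}
For every integer $K\ge1$ there is a positive semidefinite $B$, with a simple zero eigenvalue and null vector $x$, that has the following property. There are subspaces $\VV_0$ of dimension at most three, making arbitrarily small angles with $x$, such that:
\begin{itemize}
\item[\rm(i)] one exact solve of \eqref{eq:corr} for the smallest Ritz pair, with $J=\{1\}$, gives a subspace that contains $x$;
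\item[\rm(ii)] with exact solves and all indices in $J$, the residual norm of the smallest Ritz pair stays above half of its initial value for $K$ iterations.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a Toeplitz model.} Choose $\rho\in(0,1)$ with $\rho^K>3/4$, and let $c=2(1+\rho^2)$. The pseudohyperbolic distance between $-\rho/\sqrt c$ and $-2\rho/\sqrt c$ is $\rho\sqrt c/2<\rho$. So there is a real Blaschke product $s$ of degree two with $s(0)=-\rho/\sqrt c$ and $s(\rho)=-2\rho/\sqrt c$. Indeed, take $s(\zeta)=M_1(\zeta M_2(\zeta))$ with suitable real automorphisms $M_1,M_2$ of the unit disk. Put
\[
l(\zeta)=\frac{c\zeta+\sqrt c\,(1+\rho\zeta)s(\zeta)}{\zeta-\rho},\qquad F(\zeta)=\frac{l(\zeta)}{1-\rho\zeta}.
\]
The numerator of $l$ vanishes at $\rho$. Since $1+\rho<\sqrt c$, Rouch\'e's theorem shows that it has no other zero in the closed disk. Thus $l$ is rational of degree at most two, has no zeros or poles in the closed disk, and satisfies $l(0)=1$.

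On the unit circle,
\[
\Bigl|l-\frac c{1-\rho\bar\zeta}\Bigr|^2=c\,\frac{|1+\rho\zeta|^2}{|1-\rho\zeta|^2},\qquad|1+\rho\zeta|^2+|1-\rho\zeta|^2=c .
\]
Expanding the first identity and using the second gives
\begin{equation}\label{eq:symbol}
|l|^2=c(F+\bar F-1).
\end{equation}

Let $T$ be multiplication by $|l|^2$ on the $L^2$ functions on the circle with real Fourier coefficients. It is bounded and positive definite. Let $\HH_k$ be the closed span of $\{\zeta^j:j<k\}$, and put
\[
z_k=\bigl(1+\rho\zeta+\dots+(\rho\zeta)^{k-1}\bigr)/\bar l\in\HH_k,\qquad z_0=0 .
\]
Then
\begin{equation}\label{eq:gal}
F-Tz_k=\rho^k\zeta^kF\perp\HH_k .
\end{equation}
By \eqref{eq:symbol}, the component of $T\zeta^k$ orthogonal to $\HH_k$ is $c\zeta^kF$. It is parallel to the residual \eqref{eq:gal}.

\emph{Step 2: reduction to finite dimension.} Let $\Pi$ be the orthogonal projector onto $\HH_0$, and put
\[
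\YY_0=(\Pi T|_{\HH_0})^{-1}\Pi T\HH_0^\perp,\qquad\YY_k=\YY_0\oplus\spans\{1,\dots,\zeta^{k-1}\}.
\]
The operator $\Pi T|_{\HH_0^\perp}$ is a Hankel operator. Its symbol $l(\zeta)l(1/\zeta)$ has at most two poles in the disk, so $\dim\YY_0\le2$ by Kronecker's theorem. By \eqref{eq:gal} we have $\Pi Tz_k=0$, and hence $z_k\in\YY_k$.

For a large $d>K$, let $\widehat T$ be the compression of $T$ to $\YY_d$, and let $F_k$ be the projection of $\rho^k\zeta^kF$ onto $\YY_d$. For $k\le K$, the vector $z_k$ is the Galerkin solution of $\widehat Tz=F_0$ in $\YY_k$, and its residual is $F_k$. The compression $\widehat T_k$ of $\widehat T$ to $\YY_d\ominus\YY_k$ satisfies
\begin{equation}\label{eq:Tk}
\widehat T_k^{-1}F_k=\rho^k\zeta^k/c .
\end{equation}
If $d$ is large enough, $\|F_k\|>\frac23\|F_0\|$ for all $k\le K$.

\emph{Step 3: the eigenproblem.} Let $B=0\oplus\widehat T$ on $\R x\oplus\YY_d$. Put $\hat z=\widehat T^{-1}F_0$ and $\VV_0=\spans\{x+\epsilon\hat z\}+\YY_0$, and let $\epsilon\to0$. We claim that the $k$th subspace in (ii) is $\spans\{x+\epsilon\hat z\}+\YY_k(\epsilon)$, where $\YY_k(\epsilon)\subset\YY_d$ tends to $\YY_k$.

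Assume this for some $k\le K$. The smallest Ritz value is $O(\epsilon^2)$, and the others are bounded away from zero. The Galerkin condition on $\YY_k(\epsilon)$ shows that its Ritz vector is $x+\epsilon(\hat z-z_k)+o(\epsilon)$. Hence its residual is $\epsilon F_k+o(\epsilon)$. The compression of $B$ to the orthogonal complement of the subspace tends to $\widehat T_k$. By \eqref{eq:Tk}, $t/\epsilon\to-\rho^k\zeta^k/c$. This proves the claim for $k+1$, and (ii) follows for all small $\epsilon$.

For (i), note that $x^T\tv_1\ne0$, so $B$ is positive definite on $\tv_1^\perp$. The unique solution of \eqref{eq:corr} is $t=x/(x^T\tv_1)-\tv_1$.
\end{proof}

In this example take $h=2\epsilon\|F_0\|$ and let $g$ be the smallest eigenvalue of $\widehat T$. For small $\epsilon$, the set $J=\{1\}$ is the full window, $m(g)=1$, and $g/h$ is as large as we please. So Theorem~\ref{thm:main} fails if Ritz vectors far outside the window are projected out as well.

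\section{Conclusions}\label{sec:6}

We have bounded the number of outer iterations of inexact JD type methods with standard extraction at an interior target. When the Ritz vectors in a window around the target are projected out, and the inner tolerance is proportional to the window, the bound depends only on the number of nearby eigenvalues, the outer tolerance and the starting dimension. Spurious Ritz values do no lasting harm, since the work spent on them is paid for by the same potential that measures convergence. With a localized start, a refined restart and a Lanczos inner solver, the bound becomes one on total work and storage.

The examples show that the projector of JDSVD-V matters for more than the speed of the inner iterations. Projecting out too little can stall the method, and projecting out too much can slow it arbitrarily. Our analysis suggests choosing the projected Ritz vectors by their Ritz values alone. The two-sided method with independent left and right subspaces, explicit deflation, and the effect of rounding errors remain open.

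\end{document}
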